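\documentclass{article}
\usepackage[margin=1.35in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\dE}{\vec{\mathcal{E}}}
\newcommand{\nQ}{\tilde{Q}}
\newcommand{\nR}{\tilde{R}}
\newcommand{\nt}{\tilde{t}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\uR}{\underline{R}}
\newcommand{\ut}{\underline{t}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Orth}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SE}{SE}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\title{Split and Round: An Elementary Proof of Exact Recovery for
Synchronization over the Special Euclidean Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
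\emph{Synchronization over the special Euclidean group} asks for $n$ poses in
$\SE(d)$ that best explain noisy observations of some of their relative
transforms. Rosen, Carlone, Bandeira and Leonard proved that, below a positive
noise threshold, a semidefinite relaxation of this nonconvex problem has a
unique solution, which yields a maximum-likelihood estimate. Their proof, like
the later ones known to us, controls the spectrum of a matrix built from Lagrange
multipliers. We give a short proof of the full theorem that uses no multipliers,
duality or optimality conditions. We \emph{split} a solution of the relaxation
into a rank-$d$ part and a remainder, and \emph{round} the first part to
orthogonal matrices. By the triangle inequality, this would lower the cost unless
the remainder were zero. Uniqueness then follows from the parallelogram identity.
The argument also gives a formula for the threshold.
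\end{abstract}

\section{Introduction}

\subsection{Motivation}

Pose-graph mapping, camera motion estimation and sensor network localization all
require recovering positions and orientations from relative measurements. The
resulting maximum-likelihood problem is nonconvex. The SE-Sync algorithm of
Rosen, Carlone, Bandeira and Leonard \cite{RCBL} solves a semidefinite relaxation
instead, and is justified by their exact recovery theorem
\cite[Proposition~2]{RCBL}: when the noise is small, the relaxation has just one
solution, and that solution encodes a global optimum of the original problem.

Continuity alone shows only that solutions of the relaxation are \emph{close} to
having the required rank $d$. The theorem says that their rank is \emph{exactly}
$d$, even though they move with the noise. Our aim is to explain this as directly
as possible.

\subsection{Related work}

The earlier proofs of such results that we know of fall into two classes.

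The first class constructs a \emph{dual certificate}. One forms the Lagrange
multipliers at a minimizer of the nonconvex problem, and proves that the
associated slack matrix is positive semidefinite with the smallest possible
kernel. Bandeira, Boumal and Singer \cite{BBS} did this for angular
synchronization. The adaptation in \cite[Appendix~C]{RCBL} combines Riemannian
first-order conditions, semidefinite duality and nondegeneracy, an error bound in
a gauge-invariant metric, and eigenvalue perturbation. Certificates have since
given quantitative conditions for rotation averaging \cite{EOKC}, point set
registration \cite{IOK}, orthogonal synchronization \cite{Ling} and planar pose
graphs \cite{DCCY}. Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} distilled
the method into a stability theorem for quadratically constrained programs, with
$\SE(d)$ synchronization among its applications.

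The second class applies optimality conditions to the \emph{relaxed} problem, and
bounds the rank of a solution by the nullity of its slack matrix. McRae and
Boumal \cite{MB} obtain in this way an explicit threshold for orthogonal
synchronization on any connected graph. Waldspurger and Waters
\cite[Lemma~3]{WW} show that a unique, strictly complementary solution of a
regular semidefinite program keeps its rank and uniqueness when the cost is
perturbed.

The qualitative arguments of \cite{CAPT,WW} are the simplest that we know. They
still need the existence of multipliers, the convergence of both minimizers and
multipliers as the noise vanishes, the stability of the slack matrix's spectrum,
and complementary slackness.

Our proof needs none of these steps, but its ingredients are familiar. Anchoring
the first pose is standard (see e.g.\ \cite{CRCLD}), and we use it to make the
cost strictly convex, which is also the hypothesis exploited in \cite{CAPT}.
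Rounding by the singular value decomposition is classical \cite{FH}, and a
variant is part of SE-Sync itself. Our central comparison follows the pattern of
an exact penalty argument \cite[Proposition~2.4.3]{Clarke}. Wang and Singer
\cite{WS} also prove exactness by comparing costs directly, for a robust
objective whose minimizer is the ground truth.

\subsection{Contribution}

This paper gives a self-contained proof of the exact recovery theorem of
\cite{RCBL}, for every dimension and every connected measurement graph.
Specifically:
\begin{itemize}
\item We show, by comparing a minimizer with its own rounding, that the
relaxation is exact as soon as \emph{some} choice of rotations has small cost
(Theorem~\ref{thm:criterion}).
\item We apply this to the true rotations and obtain the exact recovery theorem,
with an explicit threshold (Proposition~\ref{prop:main}).
\end{itemize}
The most advanced tool that we use is the singular value decomposition.

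\section{Problem formulation}

\subsection{Notation and mathematical preliminaries}

Throughout, $d \ge 1$ and $n \ge 2$. (For $n=1$ the relaxation has the single
feasible point $I_d$, and there is nothing to prove.)

\textbf{Linear algebra:} We write $\norm{\cdot}_2$ for the Euclidean and spectral
norms, and $\norm{\cdot}_F$ for the Frobenius norm. A matrix with $dn$ columns is
partitioned as $A = (A_1 \ \cdots \ A_n)$ into blocks of $d$ columns, so that
$\SO(d)^n \subset \Orth(d)^n \subset \R^{d \times dn}$. Likewise,
$u \in \R^{dn}$ has blocks $u_i \in \R^d$, and $Z \in \R^{dn \times dn}$ has
blocks $Z_{ij} \in \R^{d \times d}$.

\textbf{Quadratic forms:} For a symmetric $dn \times dn$ matrix $Q \succeq 0$,
put
\[
 \norm{A}_Q \triangleq \norm{A Q^{1/2}}_F = \sqrt{\tr(Q A\T A)}, \qquad
 \mu(Q) \triangleq \min \{ u\T Q u \mid u_1 = 0,\ \norm{u}_2 = 1 \}.
\]
Then $\norm{\cdot}_Q$ satisfies the triangle inequality, and
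$\mu(Q) \le \norm{Q}_2$. Summing over the rows of $A$ gives
\begin{equation}
\label{eq:norms}
 \norm{A}_Q^2 \le \norm{Q}_2 \norm{A}_F^2 \quad \text{for all } A, \qquad
 \norm{A}_Q^2 \ge \mu(Q) \norm{A}_F^2 \quad \text{if } A_1 = 0.
\end{equation}

\subsection{The special Euclidean synchronization problem}

Let $(\ut_i, \uR_i) \in \R^d \times \SO(d)$, $1 \le i \le n$, be the true poses,
and let $\dE$ be an orientation of the edges of a connected graph on
$\{1, \dotsc, n\}$. Each edge $(i,j) \in \dE$ carries weights
$\tau_{ij}, \kappa_{ij} > 0$ and a measurement
$(\nt_{ij}, \nR_{ij}) \in \R^d \times \SO(d)$ of the relative transform
\begin{equation}
\label{eq:truth}
 \ut_{ij} = \uR_i\T (\ut_j - \ut_i), \qquad \uR_{ij} = \uR_i\T \uR_j.
\end{equation}
In the noise model of \cite{RCBL}, maximum-likelihood estimates are the
minimizers of
\begin{equation}
\label{eq:mle}
 \sum_{(i,j) \in \dE} \kappa_{ij} \norm{R_j - R_i \nR_{ij}}_F^2
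 + \tau_{ij} \norm{t_j - t_i - R_i \nt_{ij}}_2^2
\end{equation}
over $t_i \in \R^d$ and $R_i \in \SO(d)$. The \emph{data matrix} $\nQ$ is the
symmetric $dn \times dn$ matrix with quadratic form
\begin{equation}
\label{eq:form}
 u\T \nQ u = \sum_{(i,j) \in \dE} \kappa_{ij} \norm{u_j - \nR_{ij}\T u_i}_2^2
 + \min_{s \in \R^n} \sum_{(i,j) \in \dE}
 \tau_{ij} \bigl(s_j - s_i - \nt_{ij}\T u_i\bigr)^2.
\end{equation}
Appendix~\ref{app:data} checks that this is the matrix used in \cite{RCBL}.
Summing \eqref{eq:form} over the rows of $R$ shows that the minimum of
\eqref{eq:mle} over the translations is $\tr(\nQ R\T R)$. This leaves the
following problem \cite[Problem~4]{RCBL}.

\begin{problem}[Maximum-likelihood estimation of the rotations]
\label{prob:mle}
\[
 \min_{R \in \SO(d)^n} \tr(\nQ R\T R).
\]
\end{problem}

\section{Forming the semidefinite relaxation}

Replacing $R\T R$ by a symmetric matrix variable gives the relaxation
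\cite[Problem~7]{RCBL}.

\begin{problem}[Semidefinite relaxation]
\label{prob:sdp}
\[
 \min_{Z \succeq 0} \ \tr(\nQ Z) \quad \text{s.t.} \quad
 Z_{11} = \dots = Z_{nn} = I_d.
\]
\end{problem}

The feasible set contains $R\T R$ for every $R \in \Orth(d)^n$. It is convex and
closed, and it is bounded because $Z \succeq 0$ and $\tr Z = dn$. Hence
minimizers exist, and the midpoint of two minimizers is a minimizer. Both
problems make sense with any symmetric cost matrix in place of $\nQ$.

We can now state the theorem of Rosen et al. Their version asserts the existence
of some $\beta(\uQ) > 0$; ours also specifies a value.

\begin{prop}[Exact recovery]
\label{prop:main}
Let $\uQ$ be the data matrix of the noiseless measurements \eqref{eq:truth}. Then
\[
 \beta \triangleq \frac{\mu(\uQ)^2}{16\, dn\, \norm{\uQ}_2}
\]
is positive, and for every symmetric $\nQ$ with $\norm{\nQ - \uQ}_2 < \beta$:
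\begin{enumerate}
\item[$(i)$] Problem~\ref{prob:sdp} has exactly one minimizer $Z^*$, and
\item[$(ii)$] $Z^* = {R^*}\T R^*$ for a minimizer $R^* \in \SO(d)^n$ of
Problem~\ref{prob:mle}.
\end{enumerate}
\end{prop}

\section{Proof of Proposition \ref{prop:main}}

The proof has three steps.
\begin{enumerate}
\item We write a feasible point as $Z = X\T X + N\T N$, where $X$ has $d$ rows
and lies within distance $\norm{N}_F^2$ of $\Orth(d)^n$ (Lemma~\ref{lem:split}).
\item Discarding $N$ saves at least a fixed multiple of $\norm{N}_F^2$. If $Z$
has small cost, then rounding $X$ costs only a small multiple of $\norm{N}_F^2$.
A minimizer of small cost must therefore have $N = 0$
(Theorem~\ref{thm:criterion}).
\item The true rotations have zero cost without noise
(Lemma~\ref{lem:noiseless}), so the minimum cost is small when the noise is.
\end{enumerate}

\subsection{Splitting and rounding a feasible point}

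A \emph{splitting} of $Z$ is a pair $X \in \R^{d \times dn}$,
$N \in \R^{k \times dn}$ (for any $k$) such that
\[
 Z = X\T X + N\T N, \qquad X_1 = I_d, \qquad N_1 = 0.
\]

\begin{lem}[Splitting and rounding]
\label{lem:split}
Every feasible point $Z$ of Problem~\ref{prob:sdp} has a splitting. For each
splitting $(X,N)$ of $Z$ there is an $R \in \Orth(d)^n$ with
$\norm{R - X}_F \le \norm{N}_F^2$.
\end{lem}

\begin{proof}
Write $Z = Y\T Y$ with $Y$ square. The columns of $Y_1$ are orthonormal, so after
multiplying $Y$ on the left by an orthogonal matrix we may assume that they are
the first $d$ coordinate vectors. Take for $X$ the first $d$ rows of $Y$, and for
$N$ the other rows.

Any splitting satisfies $X_i\T X_i + N_i\T N_i = I_d$. In a singular value
decomposition $X_i = U \Sigma V\T$, the singular values
$\sigma_1, \dotsc, \sigma_d$ therefore lie in $[0,1]$. For
$R_i \triangleq U V\T$ we get
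\[
 \norm{R_i - X_i}_F = \norm{I_d - \Sigma}_F
 \le \sum_{a=1}^d (1 - \sigma_a) \le \sum_{a=1}^d (1 - \sigma_a^2)
 = \norm{N_i}_F^2.
\]
Now sum over $i$.
\end{proof}

\subsection{A sufficient condition for exact recovery}

\begin{thm}[Small cost implies exactness]
\label{thm:criterion}
Let $Q \succeq 0$, $\mu \triangleq \mu(Q)$ and $L \triangleq \norm{Q}_2$. Suppose
that some $S \in \SO(d)^n$ satisfies
\begin{equation}
\label{eq:small}
 2 \sqrt{L}\, \norm{S}_Q < \mu.
\end{equation}
Then conclusions $(i)$ and $(ii)$ of Proposition~\ref{prop:main} hold for the
cost matrix $Q$.
\end{thm}

\begin{proof}
Note that $0 < \mu \le L$. Replacing $S$ by $S_1\T S$, we may assume that
$S_1 = I_d$. Let $Z$ be any minimizer of Problem~\ref{prob:sdp}, let $(X,N)$ be
any splitting of $Z$, and let $R$ be given by Lemma~\ref{lem:split}. Define
$\rho \ge 0$ by
\[
 \rho^2 = \tr(QZ) = \norm{X}_Q^2 + \norm{N}_Q^2.
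\]
Since $S\T S$ and $R\T R$ are feasible, we have
$\norm{X}_Q \le \rho \le \norm{S}_Q$ and $\rho \le \norm{R}_Q$.

\emph{Rank.} The triangle inequality, \eqref{eq:norms} and Lemma~\ref{lem:split}
give
\[
 0 \le \rho - \norm{X}_Q \le \norm{R}_Q - \norm{X}_Q \le \norm{R - X}_Q
 \le \sqrt{L}\, \norm{N}_F^2.
\]
As $N_1 = 0$, it follows from \eqref{eq:norms} that
\begin{equation}
\label{eq:key}
 \mu \norm{N}_F^2 \le \norm{N}_Q^2
 = \bigl(\rho + \norm{X}_Q\bigr) \bigl(\rho - \norm{X}_Q\bigr)
 \le 2 \sqrt{L}\, \norm{S}_Q \, \norm{N}_F^2.
\end{equation}
By \eqref{eq:small}, this forces $N = 0$. Thus $Z = X\T X$ and
$X \in \Orth(d)^n$.

\emph{Orientation.} The first block of $X - S$ is zero, so \eqref{eq:norms} and
\eqref{eq:small} give
\[
 \sqrt{\mu}\, \norm{X - S}_F \le \norm{X - S}_Q \le 2 \norm{S}_Q
 < \mu / \sqrt{L} \le \sqrt{\mu}.
\]
Hence $\norm{X_i - S_i}_2 < 1$ for all $i$. Since $S_i$ is orthogonal, every
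matrix on the segment from $S_i$ to $X_i$ is invertible, and so $\det X_i > 0$.
Thus $X \in \SO(d)^n$. Because $X\T X$ minimizes the relaxation, $X$ minimizes
Problem~\ref{prob:mle}.

\emph{Uniqueness.} By the rank step, any two minimizers can be written as
$X\T X$ and $W\T W$ with $X_1 = W_1 = I_d$. Their midpoint is a minimizer, and
\[
 \frac{X\T X + W\T W}{2}
 = \Bigl(\frac{X + W}{2}\Bigr)\T \Bigl(\frac{X + W}{2}\Bigr)
 + \Bigl(\frac{X - W}{2}\Bigr)\T \Bigl(\frac{X - W}{2}\Bigr)
\]
is a splitting of it. The rank step applies to every splitting of every
minimizer, so $X - W = 0$.
\end{proof}

\subsection{The noiseless case}

\begin{lem}[The noiseless data matrix]
\label{lem:noiseless}
We have $\uQ \succeq 0$, $\mu(\uQ) > 0$ and $\norm{\uR}_{\uQ} = 0$.
\end{lem}

\begin{proof}
We use \eqref{eq:form} with the measurements \eqref{eq:truth}. Its terms are
nonnegative, so $\uQ \succeq 0$. If $u\T \uQ u = 0$, then
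$\norm{u_i}_2 = \norm{u_j}_2$ on every edge. If also $u_1 = 0$, connectivity
gives $u = 0$. Hence $\mu(\uQ) > 0$. Finally, for any $v \in \R^d$, the choice
$u_i = \uR_i\T v$, $s_i = \ut_i\T v$ makes every term vanish. Taking coordinate
vectors for $v$ shows that the form vanishes on each row of $\uR$.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Lemma~\ref{lem:noiseless} gives $0 < \beta \le \norm{\uQ}_2 / 16$. Let
$\epsilon \triangleq \norm{\nQ - \uQ}_2 < \beta$ and
$Q \triangleq \nQ + \epsilon I_{dn}$. Replacing $\nQ$ by $Q$ adds the constant
$dn\epsilon$ to both objectives, and so changes no minimizer. From
$0 \preceq \uQ \preceq Q \preceq \uQ + 2\epsilon I_{dn}$ and
$\norm{\uR}_{\uQ} = 0$ we obtain
\[
 \mu(Q) \ge \mu(\uQ), \qquad \norm{Q}_2 \le 2 \norm{\uQ}_2, \qquad
 \norm{\uR}_Q^2 \le 2\, dn\, \epsilon.
\]
Therefore
\[
 4 \norm{Q}_2 \norm{\uR}_Q^2 \le 16\, dn\, \norm{\uQ}_2\, \epsilon
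 < \mu(\uQ)^2 \le \mu(Q)^2,
\]
and Theorem~\ref{thm:criterion} applies with $S = \uR$.
\end{proof}

\section{Conclusion}

Exact recovery for $\SE(d)$ synchronization comes down to inequality
\eqref{eq:key}: when the cost is small, discarding the extra dimensions of a
relaxed solution saves more than it costs to restore the constraints.

Theorem~\ref{thm:criterion} also applies directly to a measured data matrix,
which is positive semidefinite by \eqref{eq:form}. It shows that the relaxation
is exact whenever some set of poses has cost \eqref{eq:mle} below
$\mu(\nQ)^2 / (4 \norm{\nQ}_2)$. This test requires neither the ground truth nor
a stationary point. We make no claim that this bound or $\beta$ is sharp. For
purely rotational measurements, in particular, the threshold of
\cite[Corollary~2]{MB} scales better with $n$. It would be interesting to know
whether rounding can recover such rates.

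\appendix

\section{Reformulating the data matrix}
\label{app:data}

This appendix matches \eqref{eq:form} with the definition in
\cite[Problem~4]{RCBL}, which is
\[
 \nQ = \tilde{C} + \tilde{T}\T \Omega^{1/2} \Pi \Omega^{1/2} \tilde{T}.
\]
Here $\tilde{C}$ is the connection Laplacian. Its $i$th diagonal block is $I_d$
times the sum of the weights $\kappa$ on the edges at $i$, each $(i,j) \in \dE$
contributes $\tilde{C}_{ij} = \tilde{C}_{ji}\T = -\kappa_{ij} \nR_{ij}$, and the
other blocks are zero. As $\nR_{ij}$ is orthogonal, expanding the squares shows
that the first sum in \eqref{eq:form} equals $u\T \tilde{C} u$.

The remaining matrices have rows indexed by $\dE$. The matrix $\Omega$ is
diagonal with entries $\tau_{ij}$. The matrix $\tilde{T}$ and the transposed
incidence matrix $B$ act by $(\tilde{T} u)_{(i,j)} = -\nt_{ij}\T u_i$ and
$(Bs)_{(i,j)} = s_j - s_i$. Finally, $\Pi$ is the orthogonal projector onto
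$\ker(B\T \Omega^{1/2})$, the orthogonal complement of the image of
$\Omega^{1/2} B$. Thus $\norm{\Pi y}_2$ is the distance from $y$ to that image,
and
\[
 u\T \tilde{T}\T \Omega^{1/2} \Pi \Omega^{1/2} \tilde{T} u
 = \norm{\Pi \Omega^{1/2} \tilde{T} u}_2^2
 = \min_{s \in \R^n} \norm{\Omega^{1/2} (Bs + \tilde{T} u)}_2^2,
\]
which is the second term in \eqref{eq:form}.

\end{document}
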